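\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Hilb}{Hilb}

\title{Two-Sided Systems of Small Chv\'atal Rank Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
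An integer matrix $A$ has small Chv\'atal rank (SCR) zero if, for every integer vector $b$, the integer hull of $\{x : Ax\le b\}$ can be obtained by changing $b$ alone. Bogart, Raymond and Thomas asked whether this property can be recognized in polynomial time, as unimodularity can by Seymour's theorem. We show that it can for two-sided systems $b'\le Ax\le b$, and we determine their structure. They are built by $1$-sums and $2$-sums from unimodular configurations, planar configurations, subsets of $\{0,\pm1\}^3$, and the root system $D_4$. For two-sided systems we also prove that iterated basis normalization either stabilizes within eleven rounds or never does, and that one can decide which in polynomial time. Recognition for one-sided systems remains open.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A basic aim of integer programming is to identify the constraint matrices whose integer hulls are simple. Let $A\in\ZZ^{m\times n}$ have rank $n$ and primitive rows, and for $b\in\ZZ^m$ put
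$$Q_b:=\{x\in\RR^n : Ax\le b\},\qquad Q_b^I:=\conv(Q_b\cap\ZZ^n).$$
We have $Q_b^I=Q_b$ for all $b$ exactly when $A$ is \emph{unimodular}. Seymour's decomposition theorem \cite{Seymour} describes these matrices and yields a polynomial time test for them \cite[Chapters 19--20]{Sch}.

The next simplest behavior is that each $Q_b^I$ equals $Q_c$ for some $c$, so that inequalities may have to be tightened but no new normals are needed. In the terminology of Bogart, Raymond and Thomas \cite{BRT}, $A$ then has \emph{small Chv\'atal rank} (SCR) zero. They proved that this happens if and only if the rows of $A$ are \emph{supernormal} in the sense of Ho\c{s}ten, Maclagan and Sturmfels \cite{HMS}. They gave a polynomial time test for fixed $n$, and asked for an analogue of Seymour's result when $n$ varies \cite[Remark 3.7 and Problem 3.8]{BRT}. Supernormal configurations are classified in dimension two \cite{HMS}. In higher dimensions, \cite{HMS} and \cite{BRT} give examples and several equivalent conditions, but no structure theorem.

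In this paper we solve the problem for \emph{two-sided} systems
$$b'\le Ax\le b,$$
that is, for sets of rows that are closed under negation. This is the setting in which the Hoffman--Kruskal theorem is often stated \cite[Theorem 19.3]{Sch}, and in which Gerards and Schrijver \cite{GS} studied matrices of Chv\'atal rank one. Adding the negatives of the rows has no effect on unimodularity, so all the matrices in Seymour's theorem are included. It does affect SCR, and we do not settle the problem for one-sided systems.

In Section~\ref{sec:definitions} we introduce \emph{knots}, the minimal obstructions to unimodularity, and show that in the two-sided case a knot forces a whole cube of further rows. Section~\ref{sec:sums} describes two sum operations that preserve supernormality.

Section~\ref{sec:blocks} treats the two-sided supernormal configurations that are spanned by a knot. They exist only in dimensions two, three and four. In dimension three they are subsets of $\{0,\pm1\}^3$, and in dimension four the only one is the root system $D_4$.

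Section~\ref{sec:main} contains the main results. A two-sided system has SCR zero if and only if it is an iterated sum of these configurations and unimodular ones (Theorem~\ref{thm:decomposition}). The property can be tested in polynomial time, with no bound on the dimension or on the subdeterminants (Theorem~\ref{thm:recognition}). Seymour's algorithm is used as a subroutine on the unimodular pieces.

In Section~\ref{sec:ibn} we turn to \emph{iterated basis normalization} (IBN), the procedure of \cite{BRT} that generates facet normals of integer hulls. Examples in \cite{HMS} and \cite{BRT} show that it may run forever. For two-sided systems we prove that it stabilizes within eleven rounds if it stabilizes at all, and that termination can be decided in polynomial time (Theorems~\ref{thm:eleven} and~\ref{thm:termination}).

These results show that for two-sided systems the whole gap between SCR zero and Chv\'atal rank zero comes from dimension at most four. If the matroid of the rows is $3$-connected of rank at least five, then either every $Q_b$ is already integral, or no finite set of additional rows makes the family of polyhedra closed under taking integer hulls (Corollary~\ref{cor:rigid}).

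\section{Main Definitions}\label{sec:definitions}

A \emph{configuration} $\A$ in a lattice $\Lambda\cong\ZZ^n$ is a finite set of primitive vectors that spans $\Lambda\otimes\RR$. It is \emph{symmetric} if $\A=-\A$, and the pairs $\pm a$ are then called its \emph{lines}. It is \emph{supernormal} if for each $\A'\subseteq\A$, every lattice point of $\cone(\A')$ is a sum of elements of $\A\cap\cone(\A')$. By \cite[Theorem 3.5]{BRT}, a matrix of full column rank with primitive rows has SCR zero if and only if its rows are supernormal. Our subject is therefore the symmetric supernormal configurations.

\begin{definition}
A linearly independent set $S\subset\Lambda$ is \emph{saturated} if $\ZZ S=\Lambda\cap\spn(S)$. A \emph{knot} of $\A$ is a minimal subset that is linearly independent and not saturated. Its \emph{order} is the index of $\ZZ S$ in $\Lambda\cap\spn(S)$. An element of $\A$ that lies in no knot is a \emph{joint}.
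\end{definition}

Thus $\A$ is unimodular if and only if it has no knots. Every knot has at least two elements.

\begin{observation}\label{obs:knot}
An independent set $S$ that is not saturated is a knot if and only if, for every lattice point $\sum_{a\in S}\lambda_a a$, either all or none of the $\lambda_a$ are integers. If $S$ is a knot of order $d$, then each coordinate $\lambda_a$ embeds $(\Lambda\cap\spn(S))/\ZZ S$ in $\RR/\ZZ$. Hence its set of values on lattice points is $\frac1d\ZZ$.
\end{observation}

A \emph{flat} is a subspace $V$ spanned by elements of $\A$. The \emph{restriction} $\A_V:=\A\cap V$ is a configuration in $\Lambda_V:=\Lambda\cap V$. The \emph{quotient} $\A/V$ is the configuration in $\Lambda/\Lambda_V$ consisting of the primitive vectors on the rays through the images of $\A\setminus V$. An independent set $B\subseteq\A$ is \emph{empty} if $\A\cap\cone(B)=B$.

\begin{lemma}\label{lem:basic}
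A configuration $\A$ is supernormal if and only if none of its knots is empty. In that case the following hold for every flat $V$.
\begin{enumerate}
\item $\A_V$ is supernormal and contains a saturated basis of $V$.
\item $\A/V$ is supernormal, and each of its elements is the image of an element of $\A$.
\item If $\A/V$ has a knot of size $s$, then $\A$ has a knot of size at least $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B$ is independent and $\cone(B)$ contains $a\in\A\setminus B$, then stellar subdivision at $a$ covers $\cone(B)$ by simplicial cones of the same dimension, each containing fewer elements of $\A$. So every $\cone(\A')$ is a union of cones of empty sets, and every flat has an empty basis. It follows that $\A$ is supernormal if and only if all empty sets are saturated. Subsets of empty sets are empty, which gives the first assertion and (1).

For (2), let $\tau\subseteq\A$ be a saturated basis of $V$, and let $\bar g$ be a lattice point in the cone of the image of some $B\subseteq\A$. Adding a large multiple of $\sum_{t\in\tau}t$ to a lift of $\bar g$ gives a lift $g\in\Lambda\cap\cone(B\cup\tau)$. Write $g$ as a sum of elements of $\A$ in this cone, and project. This proves that $\A/V$ is supernormal. If $|B|=1$ and $\bar g$ is primitive, then one summand has image $\bar g$.

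For (3), use (2) to lift a knot of $\A/V$ to a set $S\subseteq\A$. For $S'\subseteq S$, the set $S'\cup\tau$ is saturated exactly when the image of $S'$ is. So $S\cup\tau$ contains a knot, and that knot contains $S$.
\end{proof}

Let $H$ be a flat of codimension one, and let $\varphi:\Lambda\to\ZZ$ be a surjective linear form vanishing on $H$. We call $\varphi(v)$ the \emph{height} of $v$ over $H$, and
$$\Pi:=\{a\in\A:\varphi(a)=1\}$$
the \emph{layer} over $H$. If $\A$ is supernormal, then $\Pi$ contains every lattice point of $\conv(\Pi)$.

Suppose that $\tau$ is saturated and that $q+\spn(\tau)$ contains a lattice point. The \emph{roundings of $q$ along $\tau$} are the lattice points $q+\sum_{t\in\tau}\mu_t t$ with all $|\mu_t|<1$. They are the vertices of a parallelepiped that has $q$ in its relative interior. Its edge vectors are the $t\in\tau$ with $\mu_t\ne0$, and there is at least one such $t$ unless $q\in\Lambda$.

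\begin{lemma}\label{lem:round}
Let $\A$ be symmetric and supernormal, and let $\varphi:\Lambda\to\ZZ$ be linear. Let $B\cup\tau\subseteq\A$ be independent, with $\varphi>0$ on $B$, $\varphi=0$ on $\tau$, and $\tau$ saturated. If $q\in\cone(B)$ and $\varphi(q)=1$, then every rounding of $q$ along $\tau$ lies in $\A$.
\end{lemma}

\begin{proof}
Let $z$ be a rounding. After changing signs in $\tau$, we have $z\in\cone(B\cup\tau)$ with all $\tau$-coordinates less than one. Write $z$ as a sum of elements of $\A$ in this cone. Exactly one summand has $\varphi=1$. Any other summand is a nonzero lattice point of $\cone(\tau)$, and so has a $\tau$-coordinate that is at least one. Hence there are no others.
\end{proof}

We will mostly use the lemma in the following two situations. In both, $q\notin\Lambda$, and the roundings exist and lie in the layer $\Pi$ over $H$.
\begin{enumerate}
\item[(R1)] An element $v\in\A$ has height $k\ge2$, and $\tau\subseteq\A$ is a saturated basis of $H$. Take $q=v/k$.
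\item[(R2)] We have $p,p+u\in\Pi$ with $u$ primitive, the set $\tau\subseteq\A_H$ is saturated, and $\tau\cup\{u\}$ is independent of index $k\ge2$ in the lattice of its span. Take $q=p+u/k$.
\end{enumerate}

\begin{lemma}\label{lem:cube}
Let $S$ be a knot of order $d$ in a symmetric supernormal configuration $\A$.
\begin{enumerate}
\item Every lattice point $\sum_{a\in S}\lambda_a a$ with all $|\lambda_a|<1$ and some $|\lambda_a|=1/d$ lies in $\A$. In particular, if $d=2$, then $\frac12\sum_{a\in S}a\in\A$.
\item For each $f\in S$ there is a vector $z$ such that $(S\setminus f)\cup\{z\}$ is a saturated basis of $\spn(S)$, the vectors
$$z+\sum_{a\in J}a\qquad(J\subseteq S\setminus f)$$
all lie in $\A$, and $f=dz+\sum_{a\in S\setminus f}s_a a$ with $0<s_a<d$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Observation~\ref{obs:knot}, $f$ has height $d$ over $\spn(S\setminus f)$ in the flat $\spn(S)$. Apply (R1) to $f$. By the same observation no coordinate of a rounding vanishes, so every $a\in S\setminus f$ is an edge vector of the parallelepiped.
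\end{proof}

\section{Sums of configurations}\label{sec:sums}

The operations below are lattice versions of the direct sum and the parallel connection of matroids. Unlike in a matroid $2$-sum, the common element is kept.

\begin{definition}\label{def:sum}
Let $V_1,V_2$ be proper flats of a symmetric configuration $\A$, with $\A\subset V_1\cup V_2$ and $\Lambda=\Lambda_{V_1}+\Lambda_{V_2}$. Then $\A$ is the \emph{$1$-sum} of $\A_{V_1}$ and $\A_{V_2}$ if $V_1\cap V_2=0$. It is their \emph{$2$-sum} if $V_1\cap V_2=\RR w$, where $w$ is a joint of both $\A_{V_1}$ and $\A_{V_2}$.
\end{definition}

\begin{lemma}\label{lem:sum}
Let $\A$ be a $1$-sum or $2$-sum as above. If $\tau_i\subseteq\A_{V_i}$ are disjoint saturated sets whose union is independent, then the union is saturated. Consequently every knot of $\A$ lies in $V_1$ or in $V_2$, and $\A$ is supernormal if and only if $\A_{V_1}$ and $\A_{V_2}$ are.
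\end{lemma}

\begin{proof}
The first assertion is clear for a $1$-sum. For a $2$-sum, $w$ is not in the span of both $\tau_i$, say $w\notin\spn(\tau_2)$. Then $\tau_2\cup\{w\}$ contains no knot, so it is saturated. Let $g_1+g_2$ be a lattice point with $g_i\in\spn(\tau_i)$, and write it also as $l_1+l_2$ with $l_i\in\Lambda_{V_i}$. Then $l_2-g_2=g_1-l_1\in\RR w$. So $l_2$ is a lattice point in the span of $\tau_2\cup\{w\}$, which gives $g_2\in\ZZ\tau_2$. Hence $g_1\in\Lambda$, and $g_1\in\ZZ\tau_1$.

A knot contained in neither $V_i$ would be such a union of two proper subsets. The last assertion now follows from Lemma~\ref{lem:basic}.
\end{proof}

\begin{example}
The nonzero vectors of $\{0,1\}^3$ and their negatives form a supernormal configuration. Up to signs its only knot is $\{(1,1,0),(1,0,1),(0,1,1)\}$, so the unit vectors and $(1,1,1)$ are joints. Every element of a unimodular configuration is a joint, so copies of this example can be attached to it at any of its elements.
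\end{example}

The next lemma shows that in a symmetric supernormal configuration the condition on $w$ is automatic.

\begin{lemma}\label{lem:joint}
Let $\A$ be symmetric and supernormal, and let $V_1,V_2$ be flats with $\A\subset V_1\cup V_2$ and $V_1\cap V_2=\RR w$, where $w\in\Lambda$ is primitive. Assume that $\A_{V_2}\setminus\{\pm w\}$ spans $V_2$. If $\tau\subseteq\A_{V_1}$ is saturated and $w\notin\spn(\tau)$, then $\tau\cup\{w\}$ is saturated.
\end{lemma}

\begin{proof}
We first find a saturated basis $\sigma\subseteq\A$ of $V_2$ that avoids $\pm w$. Choose a flat $H$ of codimension one in $V_2$ with $w\notin H$. Some element of $\A_{V_2}\setminus\{\pm w\}$ has positive height over $H$. Either it lies in the layer, or by (R1) the layer has at least two elements. In both cases the layer contains an element other than $\pm w$, and we add it to a saturated basis of $H$.

Suppose that $\tau\cup\{w\}$ is not saturated. Then some lattice point of its span has a fractional $w$-coordinate. Since $w$ is primitive, this point has a fractional $\sigma$-coordinate with respect to the independent set $\tau\cup\sigma$. So $\tau\cup\sigma$ contains a knot, which must contain some $f\in\tau$ and some $c\in\sigma$. By Lemma~\ref{lem:cube}(2), $\A$ contains vectors $z$ and $z+c$ with nonzero $f$-coordinate. Neither lies in $V_2$, so both lie in $V_1$. Then $c\in V_1\cap V_2$, contrary to the choice of $\sigma$.
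\end{proof}

\section{Configurations spanned by a knot}\label{sec:blocks}

Throughout this section $\A$ is symmetric and supernormal. We call it \emph{exceptional} if it has a knot that spans the whole space.

In rank two, supernormality means that any two cyclically consecutive vectors form a lattice basis \cite[Proposition 2.1]{HMS}. There are infinitely many such configurations. We need to know the smallest ones.

\begin{lemma}\label{lem:plane}
Let $\A$ have rank two. It has a knot if and only if it has at least four lines. If it has exactly four lines, then all its knots have order two, and $\A=\{0,\pm1\}^2\setminus\{0\}$ in a suitable lattice basis.
\end{lemma}

\begin{proof}
Two independent elements that are congruent modulo $2\Lambda$ form a knot. So without knots there are at most three lines. A knot $\{a,f\}$ of order $d$ gives four lines $a$, $z$, $z+a$ and $f=dz+sa$ with $0<s<d$. If there are no others, then $\{z,f\}$ and $\{z+a,f\}$ are empty, so $s=d-s=1$. Thus $d=2$, and $a$ and $f$ are the difference and the sum of the basis vectors $z+a$ and $z$.
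\end{proof}

An \emph{axis} of a two-dimensional flat $K$ is a primitive vector $u\in\Lambda_K$ such that $|\det(u,a)|\le1$ for all $a\in\A_K$. Determinants are taken in $\Lambda_K$. We will use this term, and the next observation, for arbitrary symmetric configurations.

\begin{observation}\label{obs:axis}
Two independent axes $u,u'$ give an injection $a\mapsto(\det(u,a),\det(u',a))$ of $\A_K$ into $\{0,\pm1\}^2\setminus\{0\}$. So a plane with five or more lines has at most one axis up to sign.
\end{observation}

\begin{lemma}\label{lem:edge}
Let $\A$ have rank three, and let $\Pi$ be the layer over a two-dimensional flat $K$. The primitive direction of every one-dimensional face of $\conv(\Pi)$ is an axis of $K$.
\end{lemma}

\begin{proof}
Let $p$ and $p+u$ be consecutive lattice points on the face. If $|\det(u,a)|\ge2$ for some $a\in\A_K$, then (R2) with $\tau=\{a\}$ gives points of $\Pi$ strictly on both sides of the line through the face.
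\end{proof}

\begin{proposition}\label{prop:three}
If $\A$ is exceptional of rank three, then no plane contains five of its lines, and $\A\subseteq\{0,\pm1\}^3$ in a suitable lattice basis.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cube}(2) there are coordinates in which $\A$ contains
\begin{equation}\label{eq:seven}
e_1,\quad e_2,\quad (i,j,1)\ \text{ for } i,j\in\{0,1\},\quad f=(s_1,s_2,d),
\end{equation}
where $\{e_1,e_2,f\}$ is a knot and $0<s_1,s_2<d$. Two planes through the origin cannot cover these vectors. Indeed, they would have to contain two opposite sides or the two diagonals of the square $\{(i,j,1)\}$, and then they miss $e_1$ or $e_2$.

Suppose that a plane $K$ contains five lines. By Lemma~\ref{lem:edge} and Observation~\ref{obs:axis}, the layer $\Pi$ over $K$ is collinear. By (R1), every element of $\A$ of positive height lies in $\cone(\Pi)$. So two planes cover $\A$, a contradiction. For the second assertion there are two cases.

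\smallskip
\emph{Case 1: no plane contains four lines.} Then there is no knot of size two, so distinct lines are distinct modulo $2\Lambda$. Hence the seven lines in \eqref{eq:seven} are all of $\A$. Applying Lemma~\ref{lem:cube}(2) with $e_1$ in the role of $f$ gives four lines of height $\pm1$ over $\spn(e_2,f)$. They must be those of the vectors $(i,j,1)$. Since $\{e_2,f\}$ is saturated, this height is $dx_1-s_1x_3$. So $s_1=d-s_1=1$ and $f=(1,1,2)$. The forms
\begin{equation}\label{eq:forms}
x_1,\qquad x_2,\qquad x_3-x_1
\end{equation}
are a basis of the dual lattice, and they take values in $\{0,\pm1\}$ on $\A$.

\smallskip
\emph{Case 2: some plane $K$ contains four lines.} Choose new coordinates in which $K=\{x_3=0\}$ and $\A_K=\{\pm e_1,\pm e_2,\pm e_1\pm e_2\}$. The axes of $K$ are $\pm e_1$ and $\pm e_2$. By Lemma~\ref{lem:edge}, $\conv(\Pi)$ is a possibly degenerate rectangle with sides in these directions. A side has at most three lattice points, since four points and their direction would be five lines in a plane. If all heights over $K$ are $0$ or $\pm1$, we are done.

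Let $v\in\A$ have height $k\ge2$, and write $v/k=(\alpha,\beta,1)$. We claim that $k=2$. If one of $\beta$, $\alpha$, $\alpha-\beta$, $\alpha+\beta$ is an integer, then $v$ forms a knot of order $k$ with $e_1$, $e_2$, $e_1+e_2$ or $e_1-e_2$ respectively, and Lemma~\ref{lem:plane} gives $k=2$. Otherwise, after an integer translation of the layer and a symmetry of the unit square, we have $0<\beta<\alpha<1-\beta$. Rounding along $\{e_1,e_1+e_2\}$ gives $(2,1,1)\in\Pi$, and rounding along $\{e_1,e_2-e_1\}$ gives $(-1,1,1)\in\Pi$. The rectangle is then too wide. This proves the claim.

One of the bases $\{e_1,e_2\}$, $\{e_1,e_1+e_2\}$, $\{e_2,e_1+e_2\}$ gives four roundings of $v/2$, so $v/2$ is interior to the rectangle. Suppose that $\Pi=\{0,\pm1\}^2\times\{1\}$ after translation. Then $v=w+2e_3$ with $w\in\A_K$, and $w$, $e_3$, $e_3+w$, $e_3-w$, $v$ are five lines in a plane. So we may assume that $\Pi\subseteq\{0,1\}\times\{0,\pm1\}\times\{1\}$. Every element of height at least two is then $(1,v_2,2)$ with $|v_2|\le1$, and the forms \eqref{eq:forms} again take values in $\{0,\pm1\}$ on $\A$.
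\end{proof}

The full set $\{0,\pm1\}^3\setminus\{0\}$ is supernormal \cite[Example 2.4]{HMS}. In rank four, let
$$\Lambda_4:=\ZZ^4\cup\bigl(\ZZ^4+(\hf,\hf,\hf,\hf)\bigr),\qquad \D:=\{\pm e_1,\dots,\pm e_4\}\cup\{(\pm\hf,\pm\hf,\pm\hf,\pm\hf)\}.$$
The $24$ vectors of $\D$ are the shortest vectors of $\Lambda_4$. They are a scaled copy of the root system $D_4$ in its root lattice. The three-dimensional cube with its centroid, shown to be supernormal in \cite[Section 2]{HMS}, is the subset of $\D$ with $x_4>0$.

\begin{lemma}\label{lem:D4}
The configuration $\D$ is supernormal, and its knots are the orthonormal bases that it contains. No symmetric supernormal configuration in $\Lambda_4$ properly contains $\D$.
\end{lemma}

\begin{proof}
The lattice $\Lambda_4$ has covolume $\frac12$. By Hadamard's inequality, a basis in $\D$ has index at most two, with equality exactly when it is orthonormal. In that case half the sum of some nonempty subset of it is a lattice point. This point has length at least one, so the subset is the whole basis and the point lies in $\D$. This identifies the knots and shows that none is empty.

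Now suppose that $\A\supsetneq\D$. We may apply to $\A$ signed permutations of the coordinates and reflections in vectors of $\D$, since these preserve $\Lambda_4$ and $\D$.

\smallskip
\emph{Step 1: we may assume that $\A$ contains $(1,1,0,0)$ or $(1,1,1,0)$.} Take $v\in\A\setminus\D$. If all its nonzero coordinates have the same absolute value, then it is one of these two vectors up to symmetry. Otherwise we may assume that $v_1>v_4>0$. The height over $\{x_4=0\}$ is $2x_4$, and rounding $v/(2v_4)$ along $\{e_1,e_2,e_3\}$ gives a point of the layer $\Pi$ with first coordinate at least $\frac32$.

Let $p$ be a shortest vector of $\Pi\setminus\D$. We may assume that $p_1\ge p_2\ge p_3\ge\frac12$. Suppose that $p_2\ge\frac32$, and let $q$ be the point with $q_2=\frac12$ on the segment from $(\hf,-\hf,\hf,\hf)$ to $p$. Then $\frac12<q_1\le p_1$ and $\frac12\le q_3\le p_3$. By Lemma~\ref{lem:round}, rounding $q$ upwards along $\{e_1,e_3\}$ gives a shorter vector of $\Pi\setminus\D$. So $p_2=p_3=\frac12$, and $p=(\frac32,\hf,\hf,\hf)$ since $\Pi$ contains the lattice points of its convex hull. The reflection in $(\hf,-\hf,-\hf,\hf)$ takes $p$ to $(1,1,1,0)$.

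\smallskip
\emph{Step 2: we may assume that $\A$ contains $(1,1,0,0)$.} Suppose that $w=(1,1,1,0)\in\A$. Put $h=(\hf,\hf,\hf,\hf)$ and $c_i=e_i+(-\hf,-\hf,-\hf,\hf)$ for $i=1,2,3$. The vectors $c_1,c_2,c_3,h$ are orthonormal and $w\cdot h=\frac32$, so $\{c_1,c_2,c_3,w\}$ has index three. Since $h=\frac13(c_1+c_2+c_3+2w)$, it is a knot. Lemma~\ref{lem:cube}(1) gives $h-c_3=(1,1,0,0)\in\A$.

\smallskip
\emph{Step 3: a contradiction.} The vectors
$$e_1+e_2,\qquad e_3,\qquad(\hf,-\hf,\hf,\hf),\qquad(\hf,-\hf,\hf,-\hf)$$
have determinant $\pm1$ and sum $2(e_1+e_3)$. So they form a knot of order two, and $e_1+e_3\in\A$. In the same way $e_1+e_4$ and $e_2+e_3$ lie in $\A$. Next, $\{e_1+e_2,e_1+e_3,e_1+e_4\}$ is a knot of order two, so $(\frac32,\hf,\hf,\hf)\in\A$. The quotient $\A/\RR e_4$ has the knot $\{e_1,e_2,e_3\}$, and its plane $x_2=x_3$ contains the five lines
$$(1,0,0),\quad(-\hf,\hf,\hf),\quad(0,1,1),\quad(\hf,\hf,\hf),\quad(\tfrac32,\hf,\hf).$$
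This contradicts Proposition~\ref{prop:three}.
\end{proof}

\begin{proposition}\label{prop:four}
Every knot of a symmetric supernormal configuration has at most four elements. Up to lattice isomorphism, $\D$ is the only exceptional configuration of rank four.
\end{proposition}

\begin{proof}
Suppose that $\{a_1,a_2,a_3,z\}\subseteq\A$ is saturated, and that $z+\sum_{j\in J}a_j\in\A$ for all $J\subseteq\{1,2,3\}$. Identify the lattice of their span $V$ with $\Lambda_4$ by $a_i\mapsto e_i$ and $z\mapsto(-\hf,-\hf,-\hf,\hf)$. Then $\A_V$ contains $\D\setminus\{\pm e_4\}$. It also contains $e_4=\frac12(c_1+c_2+c_3+h)$, in the notation of Step 2, by Lemma~\ref{lem:cube}(1). So $\A_V=\D$ by Lemma~\ref{lem:D4}, and in particular $2z+a_1+a_2+a_3\in\A$. With Lemma~\ref{lem:cube}(2), this proves the second assertion.

A knot of size at least five gives a saturated set $\{a_1,\dots,a_4,z\}\subseteq\A$ with $z+\sum_{j\in J}a_j\in\A$ for all $J\subseteq\{1,2,3,4\}$. By the first paragraph, $2z+a_1+a_2+a_4\in\A$. Restrict to the span of these five vectors and take the quotient by $\RR a_4$. By the first paragraph again, the result is $\D$. But it contains $2z+a_1+a_2=e_4-e_3$, which is not in $\D$.
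\end{proof}

\section{Two-sided systems with small Chv\'atal rank zero}\label{sec:main}

\begin{theorem}\label{thm:decomposition}
Let $A\in\ZZ^{m\times n}$ have rank $n$ and primitive rows, and let $\A$ consist of the rows of $A$ and their negatives. Then the following are equivalent.
\begin{enumerate}
\item For all $b',b\in\ZZ^m$ there are $c',c\in\ZZ^m$ such that the integer hull of $\{x:b'\le Ax\le b\}$ is $\{x:c'\le Ax\le c\}$.
\item $\A$ is supernormal.
\item $\A$ can be built by $1$-sums and $2$-sums from symmetric configurations of the following kinds, up to lattice isomorphism:
\begin{enumerate}
\item unimodular configurations;
\item configurations in $\ZZ^2$ in which cyclically consecutive vectors form lattice bases;
\item supernormal subsets of $\{0,\pm1\}^3$ in $\ZZ^3$;
\item the root system $D_4$ in its root lattice.
\end{enumerate}
\end{enumerate}
\end{theorem}

The idea is to take a largest knot and show that everything else is attached to its span along single lines. We first consider what happens one dimension higher.

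\begin{lemma}\label{lem:onemore}
Let $\A$ be symmetric and supernormal of rank $s+1$, with no knot of size $s+1$. Let $S$ be a knot of size $s$, and put $V=\spn(S)$. Then every element of $\A$ has height $0$ or $\pm1$ over $V$, and the layer $\Pi$ over $V$ is collinear.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:nopair}
\text{no two points of $\Pi$ differ by an element of $S$.}
\end{equation}
Suppose that $p,p+a\in\Pi$ with $a\in S$. We have $\Lambda=\Lambda_V\oplus\ZZ p$. In the basis $(S\setminus a)\cup\{p+a,p\}$, a lattice point $\sum_{b\in S}\lambda_b b+kp$ has coordinates $\lambda_b$ for $b\ne a$, then $\lambda_a$, and then $k-\lambda_a$. By Observation~\ref{obs:knot} this basis is a knot of size $s+1$, a contradiction.

Suppose that $v\in\A$ has height $k\ge2$. Write $v/k=p+g$, where $p$ is a lattice point of height one and $g\in V\setminus\Lambda$. Choose distinct $f,a\in S$, and take $z$ as in Lemma~\ref{lem:cube}(2). Both $(S\setminus f)\cup\{z\}$ and $(S\setminus f)\cup\{z+a\}$ are saturated bases of $V$ in $\A$. The $a$-coordinates of $g$ in these two bases differ by its $z$-coordinate. Since $g\notin\Lambda$, in one of the bases $g$ has a fractional coordinate at an element of $S$. Applying (R1) with that basis contradicts \eqref{eq:nopair}.

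Let $d$ be the order of $S$, and let $p,p+u\in\Pi$ with $u=\sum_{a\in S}\lambda_a a$ primitive. If $|\lambda_a|\ge2/d$ for some $a$, then (R2) with $\tau=S\setminus a$ contradicts \eqref{eq:nopair}. So every $\lambda_a$ is $0$ or $\pm1/d$, and by Observation~\ref{obs:knot} none is $0$. If $\Pi$ were not collinear, it would contain the vertices of a triangle with three primitive edge vectors. These sum to zero, but three numbers $\pm1/d$ do not.
\end{proof}

The next proof uses Tutte's theorem that if $N$ is a connected matroid and $c$ is an element, then $N\setminus c$ or $N/c$ is connected \cite[Theorem 4.3.1]{Oxley}.

\begin{lemma}\label{lem:attach}
Let $S$ be a largest knot of a symmetric supernormal configuration $\A$, and put $V=\spn(S)$. Let $Y\subseteq\A\setminus V$ be a nonempty set whose images modulo $V$ represent a connected matroid $N$. Then $\dim(V\cap\spn(Y))\le1$.
\end{lemma}

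\begin{proof}
Take a counterexample $(\A,S,Y)$ with $|Y|$ minimum. If $N$ has rank one, then Lemma~\ref{lem:onemore} applied to the flat $V+\spn(Y)$ gives $Y\subseteq\pm\Pi$ with $\Pi$ collinear, and the conclusion holds. So $N$ has rank at least two.

Let $c\in Y$. By Lemma~\ref{lem:onemore}, the lattice of $V+\RR c$ is $\Lambda_V\oplus\ZZ c$. So $S$ remains a knot in $\A/\RR c$, and it is a largest one by Lemma~\ref{lem:basic}(3). Passing to this quotient does not change the dimension of $V\cap\spn(Y)$. If $N/c$ were connected, it would have no loops, and the image of $Y\setminus c$ would be a smaller counterexample. Hence for every $c\in Y$, the matroid $N/c$ is disconnected and $N\setminus c$ is connected.

Let $R$ be the space of all $r\in\RR^Y$ for which $\omega(r):=\sum_{y\in Y}r_y y$ lies in $V$. Then $\omega(R)=V\cap\spn(Y)$ has dimension at least two. Put $R_c=\{r\in R:r_c=0\}$. By minimality, $\dim\omega(R_c)\le1$. So $R_c$ is a hyperplane of $R$, and it contains the kernel of $\omega$, since otherwise $\omega(R_c)=\omega(R)$. This holds for every $c$, so $\omega$ is injective and $\dim R=2$.

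Thus the dual matroid $N^*$ is connected of rank two, and deleting any element disconnects it. A loopless matroid of rank two is connected exactly when it has at least three parallel classes. So $|Y|=3$ and $N$ has rank one, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
[(1) $\Leftrightarrow$ (2)]: This is \cite[Theorem 3.5]{BRT}.

[(3) $\Rightarrow$ (2)]: The four kinds of configuration are supernormal, and Lemma~\ref{lem:sum} applies.

[(2) $\Rightarrow$ (3)]: By Propositions~\ref{prop:three} and~\ref{prop:four}, an exceptional configuration is of kind (b), (c) or (d). By induction on the rank, it suffices to write $\A$ as a sum when it is neither unimodular nor exceptional.

Let $S$ be a largest knot, $d$ its order and $V$ its span. Let $Y$ be a connected component of the matroid represented by $\A\setminus V$ modulo $V$, and put
\begin{equation}\label{eq:split}
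V_1:=\spn(\A\setminus Y),\qquad V_2:=\spn(Y).
\end{equation}
The components span independent subspaces modulo $V$. So $V_1$ is proper and $V_1\cap V_2=V\cap V_2$. By Lemma~\ref{lem:attach} this intersection has dimension at most one, and so $V_2$ is proper too. Since $\A$ generates $\Lambda$, we have $\Lambda=\Lambda_{V_1}+\Lambda_{V_2}$. If $V_1\cap V_2=0$, then $\A$ is a $1$-sum.

Otherwise $V_1\cap V_2=\RR w$ with $w\in\Lambda_V$ primitive. The set $\A_{V_2}\setminus\{\pm w\}$ contains $Y$, so it spans $V_2$. The knot $S$ and the vector $z$ of Lemma~\ref{lem:cube}(2) form a circuit spanning $V$, so $\A_{V_1}\setminus\{\pm w\}$ spans $V_1$. Thus Lemma~\ref{lem:joint} applies on both sides. Taking $\tau=S\setminus a$ shows that every nonzero coordinate of $w$ in the basis $S$ is $\pm1/d$. Hence $w\in\A$ by Lemma~\ref{lem:cube}(1). Lemma~\ref{lem:joint} also shows that no knot of $\A_{V_1}$ or $\A_{V_2}$ contains $w$. So $\A$ is a $2$-sum.
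\end{proof}

We call the flats at which this decomposition stops the \emph{blocks} of $\A$. The restriction to each block is unimodular or exceptional.

\begin{observation}\label{obs:blocks}
By Lemma~\ref{lem:sum} and induction, every knot lies in an exceptional block, and an element lying in two blocks is a joint of $\A$. A $1$-sum splits the rank as $n_1+n_2=n$, and a $2$-sum splits it as $n_1+n_2=n+1$ with $n_1,n_2\ge2$. So for $n\ge2$ there are at most $2n-2$ blocks.
\end{observation}

\begin{theorem}\label{thm:recognition}
One can decide in polynomial time whether a symmetric configuration is supernormal, and hence whether a two-sided system has SCR zero. The dimension is part of the input, and the entries are given in binary.
\end{theorem}

Call a knot \emph{small} if it has at most four elements. The small knots can be listed in polynomial time, so the task is to exclude the others.

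\begin{algorithm}\label{alg:split}
\emph{Input}: a symmetric configuration $\A$ in $\Lambda$.
\begin{enumerate}
\item If $\A$ has no small knot, accept if it is unimodular and reject if not.
\item Otherwise let $S$ be a largest small knot. If $S$ spans the whole space, accept.
\item Otherwise form $V_1$ and $V_2$ as in \eqref{eq:split}. Reject unless $\Lambda=\Lambda_{V_1}+\Lambda_{V_2}$, and $V_1\cap V_2$ is either zero or the span of an element $w\in\A$ that lies in no small knot.
\item Run the algorithm on $\A_{V_1}$ and $\A_{V_2}$. Accept if both are accepted, and reject if not.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:recognition}]
A supernormal input is accepted, by Proposition~\ref{prop:four} and the proof of Theorem~\ref{thm:decomposition}. Conversely, all knots of an accepted input are small. This is clear in steps (1) and (2). In step (4), both parts have only small knots by induction. So $w$, if present, is a joint of both, and Lemma~\ref{lem:sum} applies. By Lemma~\ref{lem:basic}, $\A$ is therefore supernormal if and only if it is accepted and none of its small knots is empty.

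The count in Observation~\ref{obs:blocks} shows that there are $O(n)$ recursive calls. Each is on a flat of the original input, so the numbers stay of polynomial size. Lattice bases and indices are computed by Hermite normal form \cite[Chapter 5]{Sch}, and matroid components are read off from the fundamental circuits of a basis. For step (1), check that one basis in $\A$ is saturated, and use Seymour's algorithm \cite[Theorem 20.3]{Sch} to test whether the coordinate matrix of $\A$ in that basis is totally unimodular.
\end{proof}

\section{Termination of iterated basis normalization}\label{sec:ibn}

For an independent set $B$, let $\Hilb(B)$ be the minimal Hilbert basis of $\cone(B)$. One round of IBN \cite[Algorithm 2.2]{BRT} replaces $\A$ by the union $\A^{(1)}$ of the sets $\Hilb(B)$ over all independent $B\subseteq\A$. Write $\A^{(k)}$ for the result of $k$ rounds. We have $\A^{(1)}=\A$ exactly when $\A$ is supernormal, and IBN never leaves a supernormal configuration that contains $\A$. So IBN terminates if and only if $\A$ lies in some finite supernormal configuration. In rank two a single round suffices \cite[Lemma 2.7]{BRT}.

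\begin{theorem}\label{thm:eleven}
Let $\A$ be a symmetric configuration of any rank. If IBN terminates on $\A$, then $\A^{(11)}$ is supernormal.
\end{theorem}

\begin{proof}
The final configuration $\B$ is symmetric and supernormal. For each exceptional block $V$ of $\B$, let $N_V$ be the set of elements of $\B_V$ that are not joints of $\B$. By Observation~\ref{obs:blocks}, these sets partition the non-joints of $\B$.

Let $B\subseteq\B$ be independent. If $w\in B$ is a joint, then a saturated basis of $\spn(B\setminus w)$ in $\B$ stays saturated when $w$ is added. So $\Hilb(B)=\Hilb(B\setminus w)\cup\{w\}$. Similarly, suppose that $B$ is split into subsets $B_1,B_2$ lying in the two parts of a sum. Lemma~\ref{lem:sum}, applied to saturated bases of their spans, gives $\Hilb(B)=\Hilb(B_1)\cup\Hilb(B_2)$. Writing $N_{V,k}:=N_V\cap\A^{(k)}$, we obtain
$$\A^{(k+1)}=\A^{(k)}\cup\bigcup_V(N_{V,k})^{(1)},\qquad N_{V,k+1}=N_V\cap(N_{V,k})^{(1)}.$$
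So each sequence $N_{V,k}$ grows strictly until it becomes constant. If $N_{V,0}$ has rank at most two, the sequence is constant from $k=1$. Otherwise it starts with at least three lines and never exceeds thirteen, by Propositions~\ref{prop:three} and~\ref{prop:four}. It is then constant from $k=10$. Hence $\A^{(12)}=\A^{(11)}$.
\end{proof}

\begin{corollary}\label{cor:rigid}
Let $\A$ be a symmetric configuration of rank at least five whose lines form a $3$-connected matroid. Then either $\A$ is unimodular, or IBN does not terminate on $\A$ and no finite supernormal configuration contains $\A$.
\end{corollary}

\begin{proof}
Suppose that IBN ends with $\B$. By $3$-connectivity, $\A$ is not covered by two proper subspaces that meet in dimension at most one. So $\B$ is not a sum, and it is unimodular by Theorem~\ref{thm:decomposition}.
\end{proof}

Theorem~\ref{thm:eleven} makes termination decidable. It does not directly give an efficient test, because one round can produce exponentially many vectors, even in a plane.

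\begin{theorem}\label{thm:termination}
One can decide in polynomial time whether IBN terminates on a symmetric configuration.
\end{theorem}

Call a plane \emph{long} if it contains at least five lines of the current configuration. A long plane has at most one axis up to sign. An axis is parallel to a difference of two elements of the plane, so it is easy to find.

\begin{algorithm}\label{alg:terminate}
\emph{Input}: a symmetric configuration $\A$ of rank $n$.
\begin{enumerate}
\item While there is an empty small knot $S$ that is not contained in a long plane, add $\pm z$ to $\A$, where $z\in\cone(S)$ is a lattice point as in Lemma~\ref{lem:cube}(1). Reject if this is done more than $26n$ times.
\item List the long planes, and add their axes to $\A$. Reject if one of these axes now lies in a small knot.
\item Treat the listed planes $K$ in turn. Let $U$ be the span of the axis of $K$, or zero if it has none, and put $W=U+\spn(\A\setminus K)$. Reject unless $W\cap K=U$ and $\Lambda=\Lambda_K+\Lambda_W$. Replace $\A$ and $\Lambda$ by $\A_W$ and $\Lambda_W$.
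\item Accept if the remaining configuration, which may have rank zero, is supernormal. Reject if not.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:termination}]
Each addition in step (1) multiplies the largest norm by at most four. So the algorithm runs in polynomial time, by Theorem~\ref{thm:recognition}. In step (3), each listed plane that has not yet been treated has at least four lines outside $K$, and so it lies in $W$.

Suppose that the input is accepted. For each listed plane $K$, the vectors in $K$ lie in a symmetric supernormal configuration of rank two in which the axis $u$, if there is one, is a joint. With an axis, take $\{\pm u\}\cup\{\pm(p+ju):|j|\le J\}$, where $\det(u,p)=1$ and $J$ is large. Without one, perform one round of IBN. By step (2), an axis of another listed plane that lies in $K$ is also the axis of $K$. By step (2) and Proposition~\ref{prop:four}, the axes that survive to step (4) are joints of the remaining configuration. Now attach the planar configurations to it in reverse order. By Lemma~\ref{lem:sum}, the axes stay joints, and each attachment is a $1$-sum or a $2$-sum (or gives just the planar configuration, when $W=U$). The result is a finite supernormal configuration containing the input.

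Conversely, suppose that IBN ends with $\B$. The vectors added in step (1) lie in exceptional blocks of $\B$, by Lemma~\ref{lem:cube}(1). An exceptional block of rank three or four has at most thirteen lines, and one of rank two receives vectors only until it is long. By Observation~\ref{obs:blocks}, step (1) does not reject.

A listed plane $K$ contains a knot, so it lies in an exceptional block. By Proposition~\ref{prop:three} and Lemma~\ref{lem:D4}, that block is $K$ itself. Its axis $u$, if it has one, lies in $\B$ by Lemma~\ref{lem:cube}(1) applied to a knot in $K$. By Observation~\ref{obs:blocks}, a knot containing $u$ lies in $K$ and contains no axis of another listed plane. By the definition of an axis, $\A$ has no such knot. So step (2) does not reject.

Every joint of $\B$ in $K$ is an axis of $K$. We claim that $W':=U+\spn(\B\setminus K)$ meets $K$ only in $U$. This follows by induction on the decomposition. Let $K$ lie in the part $V_1$ of a sum, and let $W'_1$ be the corresponding subspace for $\B_{V_1}$. The common vector of the sum, if there is one, is a joint of $\B$ and so lies in $W'_1$. Hence $(W'_1+V_2)\cap V_1=W'_1$, which proves the claim. Since $U\subseteq W\subseteq W'$ and $W+K$ is the whole space, we have $W=W'$. Since $\B\subset K\cup W$ generates $\Lambda$, the tests in step (3) are passed. The same argument, applied to $\B_W$, handles the next plane.

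Finally, every knot of the remaining configuration is small, contains no added axis, and lies in no listed plane. By step (1) it is not empty. So the input is accepted.
\end{proof}

The symmetry assumption is essential to the structure found here. For every odd $n\ge3$, the rows of the incidence matrix of an $n$-cycle, together with the all-ones vector, are supernormal \cite[Proposition 3.9]{BRT}. This configuration has a knot of size $n$, so Proposition~\ref{prop:four} fails for one-sided systems. What remains of the question in \cite{BRT} is the following.

\begin{problem}
Can supernormality be recognized in polynomial time without the assumption of symmetry? In particular, does every supernormal configuration that is not unimodular, and whose matroid is $3$-connected up to parallel elements, have branch-width bounded by an absolute constant?
\end{problem}

\begin{thebibliography}{9}

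\bibitem{BRT} T.~Bogart, A.~Raymond and R.~R.~Thomas, \emph{Small Chv\'atal rank}, Math. Program. Ser.~B \textbf{124} (2010), 45--68. Statement numbers refer to arXiv:0705.1027.

\bibitem{GS} A.~M.~H.~Gerards and A.~Schrijver, \emph{Matrices with the Edmonds--Johnson property}, Combinatorica \textbf{6} (1986), 365--379.

\bibitem{HMS} S.~Ho\c{s}ten, D.~Maclagan and B.~Sturmfels, \emph{Supernormal vector configurations}, J. Algebraic Combin. \textbf{19} (2004), 297--313; arXiv:math/0105036.

\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, second edition, Oxford University Press, 2011.

\bibitem{Sch} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{Seymour} P.~D.~Seymour, \emph{Decomposition of regular matroids}, J. Combin. Theory Ser.~B \textbf{28} (1980), 305--359.

\end{thebibliography}

\end{document}
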